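# Bandit Convex Optimization under a Communication Budget: The Minimax Dynamic Regret of Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies bandit convex optimization with time-varying losses and constraints when different nodes control different coordinates of the action. All nodes hear the loss of the joint action, but they can exchange only $B$ bits over $T$ slots. Nature adapts to past actions, and the per-slot minimizers travel a distance of at most $V$. For $1\le V,B\le T$ and balanced networks of size at least polylogarithmic in $T$, the minimax dynamic regret is shown to be

$$\min\big\{V^{1/4}T^{3/4},\ T(V/B)^{1/3}\big\}$$

up to factors polynomial in the dimension. The first term is the rate of one-point gradient methods, and it requires no messages. The second is attained by spending the whole budget on occasional joint probes. In both cases the constraint violation obeys the same bound. The main result is the lower bound, which shows that no protocol can profit from combining the two mechanisms. In particular, communication gains at most logarithmic factors until the number of bits exceeds the regret incurred without it.

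## I. Introduction

In a fog network, each device decides how much work to process and how much to offload, while the quality of service depends on all these decisions together. Often only the realized quality can be measured. Chen and Giannakis [1] cast this task as bandit convex optimization (BCO) with time-varying constraints. Their BanSaP method uses the one-point gradient estimator of [2]. It has dynamic regret of order $V^{1/4}T^{3/4}$ when a bound $V$ on the path length of the minimizers is known, and its updates separate across nodes.

A centralized learner can do better. Static regret of order $\sqrt T$ is achievable [3], [4], and restarting such a method gives dynamic regret of order $V^{1/3}T^{2/3}$; see [5], [6] for non-stationary BCO. These methods explore along correlated directions, so the nodes must agree on every random probe. This raises the question addressed here: *how many bits must the nodes exchange to track a moving optimum better than BanSaP?*

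Existing lower bounds do not answer it. The barrier of [7] applies to methods that use only the bias and variance of a gradient estimate. The $T^{3/4}$ bounds of [8], [9] concern horizons that are short relative to the dimension. In distributed online learning with compression [10], [11], each node has its own loss and a full copy of the decision, so messages serve to aggregate information. Here all nodes receive the same feedback, and messages serve to coordinate exploration. Table I gives a summary.

**Table I.** Related results for one-point feedback, omitting $d$ and logarithms.

| Reference | Benchmark | Communication | Regret |
|---|---|---|---|
| [2] | Static | Not counted | $O(T^{3/4})$ |
| [3], [4] | Static | Not counted | $O(\sqrt T)$ |
| [8], [9] | Static | Not counted | $\Omega(T^{3/4})$ for short horizons |
| [1] | Dynamic | Not counted | $O(V^{1/4}T^{3/4})$ |
| This work | Dynamic | $B$ bits | $\Theta(\min\{V^{1/4}T^{3/4},T(V/B)^{1/3}\})$ |

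The lower bound draws on three earlier ideas. An adaptive adversary that punishes independent randomization appears in [12, Proposition 1]. Accounting for secret correlation by entropy is familiar from repeated games [13]. Hiding random directions in a maximum of shifted functions goes back to [14]; see also [15]. The new element is a hierarchy of directions that drift at different speeds and hide one another.

The contributions are as follows.

**c1)** BCO with time-varying constraints is formulated under a total communication budget (Section II).

**c2)** Two protocols assembled from known tools are shown to attain the two terms of the rate (Section III and Theorems 1 and 2).

**c3)** A matching lower bound is proved for all protocols on large networks, which determines the regret exponent for every rate of drift and every budget (Theorem 3 and Corollary 1).

*Notation.* $\|\cdot\|$ is the Euclidean norm, and $[\cdot]^+$ is the entrywise positive part. For a random vector $X$, $\|X\|_p:=(\mathbb E\|X\|^p)^{1/p}$. A tilde on $O$ or $\Theta$ hides powers of $\log(dT)$.

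## II. Bandit Online Learning with Limited Communication

### A. Online learning by a network of nodes

The action set is $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$, and its coordinates are partitioned among $N$ nodes. Each node has a private random seed, and the seeds are independent. Slot $t$ has three steps.

1. Nature selects a loss $f_t:\mathcal X\to\mathbb R$, a constraint function $\mathbf g_t:\mathcal X\to\mathbb R^J$, and a point
$$\mathbf x_t^*\in\arg\min\{f_t(\mathbf x):\mathbf x\in\mathcal X,\ \mathbf g_t(\mathbf x)\le\mathbf 0\}.$$
Nature knows the protocol and the past actions, and may randomize. It sees neither seeds nor messages.
2. The nodes send messages, possibly empty, in a fixed finite schedule of turns. Each node then chooses its block of $\mathbf x_t$. Messages and actions are functions of the node's seed and of what it has received.
3. Every node receives $f_t(\mathbf x_t)$ and $v_t(\mathbf x_t)$, where $v_t:=\max_j[g_t^j]^+$.

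Let $\Pi$ list the messages of all turns in all slots. A protocol *uses $B$ bits* if $\Pi$ always lies in a fixed set of at most $2^B$ lists. Information conveyed by timing is thus counted. A key shared in advance counts as a message in the first slot.

### B. Motivating setup: coordinated exploration in fog computing

Let the block of a node hold its offloading amounts, and let $\mathbf g_t$ express flow conservation as in [1]. Let $f_t$ be the completion time of a job that is split among the nodes. This is a maximum of convex delays, so a change by one node may be harmful even when the same change by all nodes is helpful. Testing a joint change requires control messages, and $B$ is the total amount of such traffic.

## III. Two Bandit Protocols

Both protocols handle the constraints by an exact penalty. With $\eta$ the Slater margin in (as2) below, they work with

$$\ell_t:=\frac{\eta f_t+2v_t}{\eta+4},\tag{1}$$

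whose value at $\mathbf x_t$ is known to every node.

### A. Local perturbations without messages

The first protocol is the method of [2] with independent perturbations in place of a random point on the sphere.

> **Algorithm 1.** Set $\delta=\sqrt d\,(V/T)^{1/4}$, $\alpha=(\delta/d)\sqrt{V/T}$ and $\hat{\mathbf x}_1=\mathbf 0$. If $\delta\ge1$, always play $\mathbf 0$. Otherwise, in slot $t$ the owner of coordinate $j$ does the following.
>
> 1. Draw $u_{t,j}\in[-1,1]$ with density $\cos^2(\pi u/2)$.
> 2. Play $x_{t,j}=\hat x_{t,j}+\delta u_{t,j}/\sqrt d$.
> 3. Compute $\hat\nabla_{t,j}=(\pi\sqrt d/\delta)\,\ell_t(\mathbf x_t)\tan(\pi u_{t,j}/2)$.
> 4. Obtain $\hat x_{t+1,j}$ by projecting $\hat x_{t,j}-\alpha\hat\nabla_{t,j}$ onto $(1-\delta)[-d^{-1/2},d^{-1/2}]$.

### B. Occasional joint probes

The second protocol uses a centralized algorithm as a black box.

**Fact 1** ([4, Theorem 1 and the discussion following it], with failure probability $1/(3T)$). *There is $\Gamma\ge1$ with $\Gamma=O(d^{3/2}\log^6(dT))$ such that, for every $n\le T$, some algorithm $\mathcal A$ has expected regret at most $\Gamma\sqrt n$ over $n$ rounds against the best fixed action in hindsight. The losses are convex functions $\mathcal X\to[0,1]$ that may depend on the entire past. The observed values may carry conditionally centered noise $\zeta$ with conditional moment $\mathbb E e^{\zeta^2}\le2$.*

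A leader runs $\mathcal A$ on a random subset of slots, as in label-efficient prediction [16], and restarts it periodically, as in [17]. In the other slots the network plays the mean of the next action of $\mathcal A$.

Transmitted points are rounded to a uniform grid with $T^2+1$ values per coordinate, which moves them by at most $T^{-2}$. Define

$$b_0=\big\lceil\log_2\big((T+1)(T^2+1)^{2d}\big)\big\rceil,\qquad K=\lfloor B/b_0\rfloor .$$

> **Algorithm 2.** If $K<\Gamma^2V$, always play $\mathbf 0$. Otherwise set $E=\lceil(V^2K/\Gamma^2)^{1/3}\rceil$, $\tau=\lceil T/E\rceil$ and $n=\lfloor K/E\rfloor$.
>
> Every $\tau$ slots, the leader starts a new copy of $\mathcal A$ with horizon $n$. Let $\boldsymbol\mu$ be the conditional mean of the copy's next action. Its initial value is known to all nodes. Each slot proceeds as follows.
>
> 1. If the copy has finished, the nodes play $\mathbf 0$.
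> 2. Otherwise the leader privately decides, with probability $n/\tau$, to make a *probe*. If it does not, the nodes play the rounded $\boldsymbol\mu$.
> 3. In a probe, the leader draws the next action of $\mathcal A$ and sends its rounded value, which the nodes play. It feeds $\mathcal A$ a Bernoulli variable with mean $\ell_t(\mathbf x_t)$. It sends the new rounded $\boldsymbol\mu$ in the next slot.

There are at most $K$ probes, each described by a slot index and two grid points. Hence Algorithm 2 uses $B$ bits.

## IV. Performance Analysis

### A. Optimality and feasibility metrics

As in [1], performance is measured by the dynamic regret and the dynamic fit,

$$\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big),\qquad \mathrm{Fit}_T:=\mathbb E\,\Big\|\Big[\sum_{t=1}^T\mathbf g_t(\mathbf x_t)\Big]^+\Big\|.$$

Let $\mathcal R(T,V,B)$ be the infimum over $B$-bit protocols of the supremum of $\mathrm{Reg}_T$ over strategies of nature that satisfy (as1)–(as3) below. No requirement on the fit is imposed in this definition, which only strengthens a lower bound on $\mathcal R$.

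### B. Main results

Throughout, $T\ge2$ and $1\le V,B\le T$ are known to the nodes, and $L:=\lceil\log_2T\rceil+3$.

**(as1)** *The function $f_t$ and the entries of $\mathbf g_t$ are convex and $1$-Lipschitz, and $0\le f_t\le1$.*

**(as2)** *For a known $\eta\in(0,1]$, every slot has a point $\tilde{\mathbf x}_t\in\mathcal X$ with $\mathbf g_t(\tilde{\mathbf x}_t)\le-\eta\mathbf 1$.*

**(as3)** *The minimizers always satisfy $\sum_{t=2}^T\|\mathbf x_t^*-\mathbf x_{t-1}^*\|\le V$.*

**(as4)** *For a sufficiently large universal constant $C_0$, $d\ge C_0L^5$. For an integer $Q$ with $2\le Q\le L$, no node owns more than $d/(2Q)$ coordinates.*

Assumption (as4) is used only for the lower bound. Constants in the upper bounds may depend on $\eta$ and, for the fit, on $J$.

**Theorem 1 (no messages).** *Under (as1)–(as3), Algorithm 1 satisfies*

$$\mathrm{Reg}_T,\ \mathrm{Fit}_T\le O\big(\sqrt d\,V^{1/4}T^{3/4}\big).$$

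*Proof:* See Appendix B.

This is the rate of [1, Corollary 1]. It is included to confirm that this rate needs no communication.

**Theorem 2 (joint probes).** *Under (as1)–(as3), Algorithm 2 satisfies*

$$\mathrm{Reg}_T,\ \mathrm{Fit}_T\le\tilde O\big(d^{4/3}\,T\,(V/B)^{1/3}\big).$$

*Proof:* See Appendix C.

Algorithm 2 ignores the feedback of almost every slot, so one might expect a hybrid to improve on both protocols. The scarce joint probes could follow the rare large moves of the minimizer, while free local perturbations follow its frequent small moves. The next theorem rules this out in large networks.

**Theorem 3 (lower bound).** *Under (as4), there is a universal constant $c>0$ such that*

$$\boxed{\ \mathcal R(T,V,B)\ \ge\ \frac{c}{L^6}\Big(\frac BT\Big)^{\frac1{Q-1}}\min\Big\{T,\ \sqrt d\,V^{1/4}T^{3/4},\ d^{2/3}\,T\Big(\frac VB\Big)^{1/3}\Big\}.\ }$$

*The bound holds even if $\mathbf g_t\equiv-\mathbf 1$ and every node observes all past joint actions.*

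*Proof:* See Appendix D.

In the proof, the minimizer has components of sizes $1,\frac12,\frac14,\dots,\delta$, and smaller components are redrawn more often. Local perturbations see only the largest component, whose slope is too small for them to detect. A joint probe can go further. However, once it moves by more than about $\delta$ along one component, the term of the next component covers that one. Each type of probe is therefore shown only the part of the motion that it is poorly suited to track.

When $Q=L$, the factor $(B/T)^{1/(Q-1)}$ is at least $1/2$. Comparing the three theorems gives the following.

**Corollary 1.** *Suppose that (as4) holds with $Q=L$. Then, up to factors polynomial in $d$,*

$$\boxed{\ \mathcal R(T,V,B)\asymp\min\big\{V^{1/4}T^{3/4},\ T(V/B)^{1/3}\big\}.\ }$$

*Moreover, if $R_0:=\sqrt d\,V^{1/4}T^{3/4}\le T$, then $\mathcal R(T,V,B)=\tilde\Theta(R_0)$ for every $B\le R_0$.*

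For example, let $d$ be polylogarithmic in $T$, with $V=T^\rho$ and $B=T^b$. The optimal regret exponent is then

$$\min\Big\{\frac{3+\rho}4,\ 1-\frac{b-\rho}3\Big\}.$$

The exponent of BanSaP is optimal exactly when $b\le(3+\rho)/4$. For $\rho<1$, the centralized exponent $(2+\rho)/3$ requires $b=1$.

**Remark 1 (One unit of drift).** If the minimizer never moves, Algorithm 2 with $E=1$ has regret $\tilde O(d^2T/\sqrt B)$, by (4) below. A budget of $T^{3/4}$ bits then lowers the exponent from $3/4$ to $5/8$. By Corollary 1, the same budget gives no improvement once the minimizer may travel a total distance of one.

**Remark 2 (Scope).** The lower bound needs an adaptive and computationally unrestricted nature. Its losses couple the nodes, so it does not cover the additive delay model used as an example in [1]. On the decreasing part of the curve, the bounds differ by $d^{2/3}$ and logarithms. For a fixed number $N\ge4$ of nodes with equal blocks, Theorem 3 determines the exponent only to within $O(1/N)$.

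## V. Conclusions and Open Directions

The trade-off between dynamic regret and communication was determined for one-point BCO in large networks. Up to factors polynomial in the dimension, it is optimal either to send no messages or to learn from joint probes alone. It remains open whether hybrid protocols help when there are only a few nodes, and how the trade-off changes for smooth losses.

## Appendix

### A. Supporting lemmas

The first lemma is the standard exact-penalty argument.

**Lemma 1.** *The function $\ell_t$ in (1) is convex, $1$-Lipschitz, $[0,1]$-valued, and minimized over $\mathcal X$ at $\mathbf x_t^*$. With $R^\ell:=\mathbb E\sum_t(\ell_t(\mathbf x_t)-\ell_t(\mathbf x_t^*))$,*

$$\mathrm{Reg}_T\le(1+4/\eta)R^\ell,\qquad \mathrm{Fit}_T\le\sqrt J(\eta+4)R^\ell .$$

*Proof:* Since $v_t(\tilde{\mathbf x}_t)=0$ and $\mathcal X$ has diameter $2$, we have $0\le v_t\le2$. The first three properties follow from this and (as1).

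Fix $\mathbf x$ and let $v=v_t(\mathbf x)$. The point $(\eta\mathbf x+v\tilde{\mathbf x}_t)/(\eta+v)$ is feasible, so convexity gives $f_t(\mathbf x_t^*)\le f_t(\mathbf x)+v/\eta$. Therefore

$$(\eta+4)\big(\ell_t(\mathbf x)-\ell_t(\mathbf x_t^*)\big)\ge\max\big\{\eta(f_t(\mathbf x)-f_t(\mathbf x_t^*)),\ v\big\}.$$

Sum over $t$, and use $\mathrm{Fit}_T\le\sqrt J\,\mathbb E\sum_tv_t(\mathbf x_t)$. ∎

The next lemma lets nature add noise while keeping the loss in $[0,1]$.

**Lemma 2.** *Let $\xi$ be uniform on $[0,1]$, and let $\phi\in[0,1/2]$. Then $\xi+\xi(1-\xi)\phi$ has density*

$$\psi_\phi(o)=\big((1+\phi)^2-4\phi o\big)^{-1/2}\in[2/3,2],\qquad o\in[0,1].$$

*The score $\partial_\phi\ln\psi_\phi(o)$ has mean zero and absolute value at most $2$.*

*Proof:* The map $\xi\mapsto o$ fixes $0$ and $1$. Its derivative $1+\phi-2\phi\xi$ lies in $[1/2,3/2]$ and has square $(1+\phi)^2-4\phi o$. This gives the density.

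The score equals $-\psi_\phi^2(1+\phi-2o)$. Since $(1+\phi-2o)^2=\psi_\phi^{-2}-4o(1-o)$, its absolute value is at most $\psi_\phi\le2$. Differentiating $\int\psi_\phi=1$ shows that its mean is zero. ∎

Now fix a $B$-bit protocol whose nodes may also observe past joint actions. Write $o_t$ for the reported loss, and let $\mathcal H_t=(\mathbf x_s,o_s)_{s<t}$. A *template process* reports zero violation and

$$o_t=\xi_t+\xi_t(1-\xi_t)\phi_t(\mathbf x_t).\tag{2}$$

Here $\phi_t:\mathcal X\to[0,1/2]$ is determined by $\mathcal H_t$ and a hidden variable $\Theta$, and it need not be convex. The $\xi_t$ are uniform on $[0,1]$. They, $\Theta$ and the seeds are mutually independent.

The *reference process* is the one with $\phi_t\equiv0$. Let $p_t$, a function of $\mathcal H_t$, be the conditional law of $\mathbf x_t$ given $\mathcal H_t$ in the reference process. For a partition of the nodes into $Q$ groups, let $\bar p_t$ be the product of the $Q$ group marginals of $p_t$. Set

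$$h_t:=\int\big(\sqrt{dp_t}-\sqrt{d\bar p_t}\big)^2 .$$

Since $a\le2b+2(\sqrt a-\sqrt b)^2$ for $a,b\ge0$, every event $\mathcal F$ satisfies

$$p_t(\mathcal F)\le2\bar p_t(\mathcal F)+2h_t,\qquad \bar p_t(\mathcal F)\le2p_t(\mathcal F)+2h_t.\tag{3}$$

**Lemma 3.** *In every template process, the conditional law of $\mathbf x_t$ given $(\Theta,\mathcal H_t)$ is $p_t$, and $\sum_t\mathbb Eh_t\le QB$.*

*Proof:* Let $\Pi_t$ list the messages sent before $\mathbf x_t$ is played. In the reference process the feedback is independent of the seeds. Condition on it, and reveal the messages and past action blocks one at a time. Each is a function of one seed and of items already revealed. Conditioning on such a function preserves independence of the seeds. Hence the seeds are independent given $(\mathcal H_t,\Pi_t)$.

In a template process, the law of $\Theta$, the seeds and $o_1,\dots,o_{t-1}$ has density

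$$\Lambda_t=\prod_{s<t}\psi_{\phi_s(\mathbf x_s)}(o_s)$$

with respect to the reference process. This density is positive and depends only on $(\Theta,\mathcal H_t)$. The conditional law of the seeds given $(\Theta,\mathcal H_t)$ is therefore unchanged. This proves the first claim. It also shows that the group actions $\mathbf x_t^1,\dots,\mathbf x_t^Q$ remain independent given $(\mathcal H_t,\Pi_t)$.

Now $h_t\le\mathrm{KL}(p_t\|\bar p_t)$, so the data-processing inequality gives

$$\mathbb Eh_t\le\sum_{q=2}^QI(\mathbf x_t^q;\mathbf x_t^1,\dots,\mathbf x_t^{q-1}\mid\mathcal H_t)\le\sum_{q=2}^QI(\mathbf x_t^q;\Pi_t\mid\mathcal H_t)\le Q\,I(\mathbf x_t;\Pi\mid\mathcal H_t).$$

By the chain rule, $\sum_tI(\mathbf x_t;\Pi\mid\mathcal H_t)\le I(\mathcal H_{T+1};\Pi)\le B\ln2$. ∎

### B. Proof of Theorem 1

If $\delta\ge1$, then $R^\ell\le T\le\delta T$. Suppose that $\delta<1$, and condition on the past and on nature's choice in slot $t$. The perturbation density vanishes at $\pm1$ and has logarithmic derivative $-\pi\tan(\pi u/2)$. Integration by parts and a direct computation give

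$$\mathbb E\hat\nabla_t=\mathbb E\nabla\ell_t(\mathbf x_t),\qquad \mathbb E\|\hat\nabla_t\|^2\le\pi^2d^2/\delta^2 .$$

Put $\mathbf w_t=(1-\delta)\mathbf x_t^*$. By convexity, almost surely

$$\ell_t(\mathbf x_t)-\ell_t(\mathbf x_t^*)\le\nabla\ell_t(\mathbf x_t)^\top(\hat{\mathbf x}_t-\mathbf w_t)+2\delta .$$

As in [18], the projected step satisfies

$$2\alpha\hat\nabla_t^\top(\hat{\mathbf x}_t-\mathbf w_t)\le\|\hat{\mathbf x}_t-\mathbf w_t\|^2-\|\hat{\mathbf x}_{t+1}-\mathbf w_t\|^2+\alpha^2\|\hat\nabla_t\|^2 .$$

Replacing $\mathbf w_t$ by $\mathbf w_{t+1}$ changes a squared distance by at most $4\|\mathbf w_{t+1}-\mathbf w_t\|$. Summing over $t$ yields

$$R^\ell\le2\delta T+\frac{1+4V}{2\alpha}+\frac{\alpha\pi^2d^2T}{2\delta^2}\le10\,\delta T .$$

Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

If $K<\Gamma^2V$, then $B\le2b_0\Gamma^2V$, and the claim follows from $R^\ell\le T$. Otherwise $1\le E\le K$, $\tau\le2T/E$ and $K/(2E)\le n\le\tau$.

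Consider an ideal run in which the Bernoulli feedback has mean $\ell_t(X)$, where $X$ is the unrounded action of $\mathcal A$. The real and ideal runs can be coupled to agree with probability at least $1-1/T$. Their values of $R^\ell$ thus differ by at most $1$. In the ideal run the noise is centered, and $\mathbb Ee^{\zeta^2}\le1+(e-1)/4<2$.

Fix an epoch of at most $\tau$ slots, and let $\mathbf w$ be the minimizer in its first slot. Call a slot *live* if the copy of $\mathcal A$ has not finished. In a live slot, let $r_t$ be the conditional mean of $\ell_t(X)-\ell_t(\mathbf w)$, given the past and nature's choice. By Jensen's inequality, the conditional expected regret against $\mathbf w$ is at most $r_t+T^{-2}$, whether or not a probe is made.

The losses of the probe slots, padded with zero losses, form an adaptive sequence for $\mathcal A$. The decision to probe is independent of the past and of $\ell_t$. Fact 1 therefore gives

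$$\frac n\tau\,\mathbb E\sum_{t\text{ live}}r_t\le\Gamma\sqrt n .$$

To count the other slots, let the leader keep tossing its coin until the epoch ends. The number $Z$ of heads has mean and variance at most $n$. The expected number of slots that are not live is thus $(\tau/n)\mathbb E[Z-n]^+\le\tau/\sqrt n$. Each costs at most $1$.

Replacing $\mathbf w$ by $\mathbf x_t^*$ in all epochs costs at most $\tau V$. Altogether,

$$R^\ell\le\frac{E\tau(\Gamma+1)}{\sqrt n}+\tau V+2\le6\Gamma T\sqrt{E/K}+\frac{2TV}E+2.\tag{4}$$

The choice of $E$ makes this $O(T(\Gamma^2V/K)^{1/3})$. Since $K\ge B/(2b_0)$ and $b_0=O(d\log T)$, Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

Fix a $B$-bit protocol, and take $\mathbf g_t\equiv-\mathbf 1$.

**Parameters.** Set

$$k=\Big\lfloor\frac d{2L^2}\Big\rfloor,\quad A=24L,\quad\kappa=\frac1{4L},\quad\beta=\frac{64LB}T,\quad\omega=\Big(\frac BT\Big)^{\frac1{Q-1}},\quad\rho_i=2^{-i}.$$

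With $C_0=4\cdot10^4$ we have $k\ge32LA^2$ and $d\le4L^2k$. Let $M\ge0$ be the smallest integer for which $\delta:=\rho_M$ satisfies

$$\delta^4\le k^2V/T,\qquad\delta^3\le k^2V/B.\tag{5}$$

Since $V\ge1$ and $B\le T$, we have $M+1\le L$. Put $\epsilon=10^{-6}\delta/L^3$.

For $u,u'\in\mathbb R^k$, write $\langle u,u'\rangle=u^\top u'/k$ and $|u|=\|u\|/\sqrt k$. For a tuple $y=(y_0,\dots,y_M)$ of such vectors, write $|y|_\infty=\max_i|y_i|$. The index $i$ is called the *level*.

By (as4), the nodes can be partitioned greedily into $Q$ groups, each owning at least $d/(2Q)\ge Lk$ coordinates. Select $(M+1)k$ coordinates of group $q$ and multiply them by $\sqrt d$. They form a tuple $y^q$ with entries in $[-1,1]$. Define the convex function

$$W(\mathbf x)=\max\Big\{\max_q|y^q-y^1|_\infty,\ \max_i\big(|y_i^1|-\rho_i\big)\Big\}\in[0,2].$$

It is small only when all groups nearly agree.

**The minimizers.** Level $i$ has a hidden vector $\theta_i\sim\mathcal N(0,I_k)$, redrawn independently every $n_i=\lceil2L\rho_iT/V\rceil$ slots. Let $\Theta$ collect all these draws. Using the vectors in force in slot $t$, define $\mathbf x_t^*$ by

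$$y_i^q=\rho_i\,\mathrm{sign}(\theta_i)\quad\text{for all }q\text{ and }i,$$

with the unselected coordinates equal to zero. Then $W(\mathbf x_t^*)=0$. A redraw at level $i$ moves $\mathbf x_t^*$ by at most $2\rho_i$. The path length is therefore at most $\sum_i2\rho_iT/n_i\le V$.

**Open and closed slots.** A *center* is a tuple $m$ with rational entries in $[-1,1]$ and $|m_i|\le2\rho_i$ for all $i$. Its *escape set* is

$$\mathcal E(m)=\{\mathbf x:\ W(\mathbf x)\le\delta/4,\ |y^1-m|_\infty>\delta\}.$$

Slot $t$ is *open* if $p_t(\mathcal E(m))\le\beta$ for some center. In that case $m$ denotes the first such center in a fixed enumeration. Otherwise the slot is *closed*. Both the status and $m$ are functions of $\mathcal H_t$.

The next lemma says that in a closed slot the groups either are correlated or often make $W$ large.

**Lemma 4.** *In a closed slot, $h_t>\beta/16$ or $p_t(W>\delta/4)>\omega/4$.*

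*Proof:* If $\beta\ge1$, every slot is open. So let $\beta<1$, and suppose that neither inequality holds. Put $\sigma=(\beta/4)^{1/(Q-1)}$, so that $\max\{\omega,\beta/4\}\le\sigma<1$. By (3), $\bar p_t(W>\delta/4)\le\sigma$. Hence there is a value $m'$ of $y^1$ with

$$\bar p_t(W>\delta/4\mid y^1=m')\le\sigma .$$

Since $\sigma<1$, this forces $|m_i'|\le\rho_i+\delta/4$ for all $i$. By independence under $\bar p_t$, it also gives $\bar p_t(|y^q-m'|_\infty>\delta/4)\le\sigma$ for each $q\ge2$.

Choose a center $m$ with $|m-m'|_\infty\le\delta/4$. On $\mathcal E(m)$, every $q\ge2$ has $|y^q-m'|_\infty>\delta/2$. Thus $\bar p_t(\mathcal E(m))\le\sigma^{Q-1}=\beta/4$. By (3), $p_t(\mathcal E(m))\le\beta/2+\beta/8$, so the slot is open. ∎

**The losses.** In an open slot, let $z_i=(y_i^1-m_i)/\rho_i$. Define

$$\Phi_i=3\sum_{j<i}|z_j|+|z_i|-A\langle\theta_i,z_i\rangle-a_i,\qquad\Phi=\max_{0\le i\le M}\Phi_i,\tag{6}$$

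where $a_0=0$ and $a_i=6\delta/\rho_i$ for $i\ge1$. Call an open slot *admissible* if, for every $i$,

$$|\theta_i|\le2,\qquad\langle\theta_i,\mathrm{sign}(\theta_i)\rangle\ge\tfrac12,\qquad A|\langle\theta_i,m_i\rangle|\le|m_i|.\tag{7}$$

Nature plays $f_t=\xi_t+\xi_t(1-\xi_t)\phi_t$ with

$$\phi_t=\begin{cases}\kappa\max\{W,\ \epsilon(1+\Phi)\}&\text{in admissible slots,}\\ \kappa W&\text{in all other slots.}\end{cases}$$

This is a template process, which will be called the *true process*.

**Lemma 5.** *The losses satisfy (as1), and $\phi_t(\mathbf x_t^*)=0=\min_{\mathcal X}\phi_t$.*

*Proof:* Convexity and nonnegativity are clear. In an admissible slot, $\Phi$ vanishes at $y^1=m$ and is $(6+2A)/\delta$-Lipschitz in $|\cdot|_\infty$. Hence $\epsilon(1+\Phi)$ is at most $1$ and is $1$-Lipschitz in that norm.

The function $W$ is $2$-Lipschitz in the norm $\max_q|y^q|_\infty$. This norm is at most $\sqrt{d/k}\,\|\mathbf x\|\le2L\|\mathbf x\|$. So $\phi_t$ is $1$-Lipschitz with values in $[0,1/8]$, and (as1) follows.

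At $\mathbf x_t^*$ we have $z_i=\mathrm{sign}(\theta_i)-m_i/\rho_i$. Thus $|z_i|\le3$, and (7) gives $A\langle\theta_i,z_i\rangle\ge A/2-2$. It follows that $\Phi_i\le9L-12L+2\le-1$ for all $i$. Together with $W(\mathbf x_t^*)=0$, this proves the claim. ∎

**What a query can reveal.** Define $\tilde\Phi_i$ and $\tilde\Phi$ as in (6), with $A\langle\theta_i,z_i\rangle$ clipped to the interval $[-|z_i|,|z_i|]$. Then, for all $\Theta$,

$$3\sum_{j<i}|z_j|-a_i\ \le\ \tilde\Phi_i\ \le\ 3\sum_{j<i}|z_j|+2|z_i|-a_i.\tag{8}$$

The *clipped process* is the template process that uses $\tilde\phi_t=\kappa\max\{W,\epsilon(1+\tilde\Phi)\}$ in every open slot, and $\tilde\phi_t=\kappa W$ in closed slots. It serves only in the analysis. Since $|z_i|\le2/\delta$, (8) shows that $\tilde\phi_t\in[0,1/8]$.

**Lemma 6.** *Fix $\mathcal H_t$, a point $\mathbf x$ and a level $i$. As a function of $\theta_i$, the value $\tilde\phi_t(\mathbf x)$ is Lipschitz in the Euclidean norm with constant*

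$$\frac{72\,\epsilon\delta}{\rho_i\sqrt k}.$$

*For $i\ge1$, it does not depend on $\theta_i$ unless the slot is open and $\mathbf x\in\mathcal E(m)$.*

*Proof:* Only open slots need attention. For every $j$, the definition of $W$ gives $|z_j|\le3+W/\delta$.

If $W>\delta/4$, then $|z_j|\le13W/\delta$. By (8), $\epsilon(1+\tilde\Phi)\le43L\epsilon W/\delta\le W$. Thus $\tilde\phi_t(\mathbf x)=\kappa W$ for all $\Theta$.

Now let $W\le\delta/4$, and note that $\theta_i$ enters only $\tilde\Phi_i$. Suppose first that $|z_i|\ge12\delta/\rho_i$. Then $i<M$, because $|z_M|\le13/4$. By (8),

$$\tilde\Phi_{i+1}-\tilde\Phi_i\ge|z_i|-a_{i+1}\ge0,$$

so $\tilde\Phi_i$ can be dropped from the maximum. If instead $|z_i|<12\delta/\rho_i$, the Lipschitz constant is at most $\kappa\epsilon A|z_i|/\sqrt k$. Since $\kappa A=6$, the first claim follows.

Finally, let $W\le\delta/4$ and $\mathbf x\notin\mathcal E(m)$. Then $|z_j|\le2^j\delta$ for all $j$. For $i\ge1$, (8) gives

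$$\tilde\Phi_i\le3\delta\sum_{j\le i}2^j-6\delta2^i\le0\le\tilde\Phi_0,$$

so $\tilde\Phi_i$ can again be dropped. ∎

**The hidden vectors stay hidden.** Call a slot *good* if it is closed, or if it is admissible and the played point satisfies

$$A|\langle\theta_i,z_i\rangle|\le|z_i|\quad\text{for all }i.\tag{9}$$

The next proof uses a higher-moment version of the integration by parts behind the van Trees inequality [19]. It also uses Burkholder's inequality [20]: for $p\ge2$, martingale differences $D_s$ in a Hilbert space satisfy

$$\Big\|\sum_sD_s\Big\|_p\le(p-1)\Big\|\Big(\sum_s\|D_s\|^2\Big)^{1/2}\Big\|_p .$$

**Lemma 7.** *In the true process, all slots are good with probability at least $7/8$.*

*Proof:* In a good slot, $\phi_t(\mathbf x_t)=\tilde\phi_t(\mathbf x_t)$. Run the true and clipped processes with the same seeds, $\Theta$ and $\xi_t$. They agree up to and including the action of the first slot that is not good. It therefore suffices to prove the claim for the clipped process.

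Fix $t$ and $i$. Let $\theta$ be the level-$i$ vector in force in slot $t$. The sums below range over the slots $s<t$ in which this same draw is in force. There are at most $n_i-1\le2L\rho_iT/V$ of them.

The density $\Lambda_t$ from the proof of Lemma 3 is bounded, and it is Lipschitz in $\theta$ by Lemmas 2 and 6. Almost surely,

$$S:=\nabla_\theta\ln\Lambda_t=\sum_sD_s,\qquad D_s=\partial_\phi\ln\psi_\phi(o_s)\big|_{\phi=\tilde\phi_s(\mathbf x_s)}\,\nabla_\theta\tilde\phi_s(\mathbf x_s).$$

Lemma 2 shows that $D_s$ has mean zero given $(\Theta,\mathcal H_s,\mathbf x_s)$. With Lemma 6, it also gives $\|D_s\|\le144\epsilon\delta/(\rho_i\sqrt k)$.

Let $Z$ be the number of nonzero $D_s$. Put $\nu_0=2LT/V$, and $\nu_i=128L^2B\rho_i/V$ for $i\ge1$. If $i=0$, then $Z\le\nu_0$. If $i\ge1$, a nonzero $D_s$ requires an open slot and an action in its escape set. By Lemma 3, this has conditional probability at most $\beta$.

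In both cases $\mathbb Ee^Z\le e^{2\nu_i}$. Hence $\mathbb E([Z-2\nu_i]^+)^L\le L!$, and so $\|Z\|_L\le2\nu_i+L$. By (5) and $\rho_i\ge\delta$, we have $\nu_i\delta^4/\rho_i^2\le128L^2k^2$ at every level. Thus

$$\frac{\delta^2}{\rho_i}\sqrt{2\nu_i+L}\le17Lk .$$

Burkholder's inequality with $p=2L$ now gives

$$\|S\|_{2L}\le2L\cdot\frac{144\,\epsilon\delta}{\rho_i\sqrt k}\sqrt{2\nu_i+L}\le\frac{4896}{10^6}\cdot\frac{\sqrt k}L\le\frac{\sqrt k}{4A}.\tag{10}$$

Let $u$ be any Euclidean unit vector determined by $(\mathcal H_t,\mathbf x_t)$, and put $X=\theta^\top u$. In the reference process, $\theta$ is a standard Gaussian vector independent of the seeds, the feedback and the other draws. Gaussian integration by parts in $\theta$, applied there to $X^{2L-1}\Lambda_t$, shows that in the clipped process

$$\mathbb EX^{2L}=(2L-1)\,\mathbb EX^{2L-2}+\mathbb E\big[X^{2L-1}u^\top S\big].$$

By Hölder's inequality, $\|X\|_{2L}^2\le2L+\|X\|_{2L}\|S\|_{2L}$. Using (10) and $k\ge32LA^2$,

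$$\|X\|_{2L}\le\sqrt{2L}+\|S\|_{2L}\le\frac{\sqrt k}{2A}.$$

Markov's inequality yields $\mathbb P(|X|>\sqrt k/A)\le4^{-L}$.

Apply this with $u=m_i/\|m_i\|$ and with $u=z_i/\|z_i\|$, taking a fixed $u$ when the vector is zero or the slot is closed. For the given $t$ and $i$, condition (9) and the last condition in (7) each fail with probability at most $4^{-L}$.

The functions $|\theta|$ and $\langle\theta,\mathrm{sign}(\theta)\rangle$ are $k^{-1/2}$-Lipschitz. The first has mean at most $1$, and the second has mean $\sqrt{2/\pi}>3/4$. By Gaussian concentration, each of the first two conditions in (7) fails with probability at most $e^{-k/32}\le4^{-L}$.

A union bound over slots, levels and the four conditions gives a failure probability of at most $4TL\,4^{-L}\le L2^{-L-1}\le1/8$. ∎

**Dynamic regret in Theorem 3.** Return to the true process, and recall that $\phi_t\ge0$. Two kinds of slots contribute.

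- In a good open slot, (9) gives $\Phi\ge\Phi_0\ge0$. Hence $\phi_t(\mathbf x_t)\ge\kappa\epsilon\ge\kappa\epsilon\omega$.
- In a closed slot with $h_t\le\beta/16$, Lemmas 3 and 4 give $\mathbb E[\phi_t(\mathbf x_t)\mid\mathcal H_t]\ge\kappa\delta\omega/16\ge\kappa\epsilon\omega$.

By Lemma 3, the expected number of slots with $h_t>\beta/16$ is at most $16QB/\beta\le T/4$. By Lemma 7, the expected number of slots that are not good is at most $T/8$. Since $\mathbb E[\xi_t(1-\xi_t)]=1/6$ and $\phi_t(\mathbf x_t^*)=0$,

$$\mathrm{Reg}_T=\frac16\sum_{t=1}^T\mathbb E\phi_t(\mathbf x_t)\ge\frac{\kappa\epsilon\omega T}{12}=\frac{\omega\,\delta T}{48\cdot10^6L^4}.$$

The minimality of $M$ gives

$$\delta\ge\frac12\min\big\{1,\ (k^2V/T)^{1/4},\ (k^2V/B)^{1/3}\big\}.$$

Substituting $k\ge d/(4L^2)$ completes the proof. ∎
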